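# Chebyshev Moment Counting (CMC) and the Measurement Complexity of Sparsity Order Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine when counting the nonzero entries of a sparse vector takes fewer Gaussian measurements than recovering it. Let $x\in\mathbb R^N$ have at most $\bar K$ nonzero entries, with magnitudes in $[1/R,1]$. We prove that estimating its sparsity order within relative error $\epsilon$ takes on the order of
$$\bar K\min\{1,\ d(\sqrt N/\bar K)^{1/d}\}$$
noiseless measurements, where $d=d(R,\epsilon)\ge2$ is the degree of an explicit Chebyshev polynomial. The upper and lower bounds match up to constants, outside arbitrarily small neighborhoods of the accuracies at which $d$ jumps. Thus counting is as expensive as recovery when $\bar K\le\sqrt N$. When $\bar K$ is polynomially larger, it needs polynomially fewer measurements than there are nonzero entries, and a one-pass algorithm attains this saving. We also obtain the corresponding formula at every fixed signal-to-noise ratio. In that setting, for $\bar K\ge\sqrt N$, the lower bound holds for every sensing matrix with a restricted isometry property of order only $N^{1/d}$.

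## I. Introduction

Compressed sensing acquires a vector $x\in\mathbb R^N$ through $M$ linear measurements
$$y=\Phi x+\sigma w,\qquad w\sim\mathcal N(0,I_M),\tag{1}$$
and relies on the sparsity order $K=\|x\|_0$ being small. The value of $K$ dictates how many measurements should be taken, and greedy decoders such as hard thresholding pursuit [1] take it as an input. In spectrum sensing and channel estimation, usually only a loose bound $\bar K$ is available. Sparsity order estimation (SOE) has therefore become a problem in its own right. The multiple choice hard thresholding pursuit (MCHTP) of Mukhopadhyay and Mishra [2] finds $K$ and $x$ together. Its guarantee depends on the dynamic range $R$ of the nonzero entries and assumes a restricted isometry property (RIP) of order $2\bar K+K$. It thus applies only when there are already enough measurements for recovery. This leaves open how many measurements SOE itself needs.

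Wang, Tian and Feng [3] proposed that SOE needs far fewer measurements than recovery, and quantified the gap by fitting curves to simulations. Later estimators use matrices built for the purpose, such as sparse matrices [4], [5] or structured ones [6]. Lopes [7] estimates the proxy $\|x\|_1^2/\|x\|_2^2$ with the help of Cauchy measurements. If one fixed matrix must work for all vectors, with no restriction on their magnitudes, approximate counting takes $\Theta(\bar K)$ measurements [8]. These results do not determine the cost of SOE with the ordinary dense random matrices used for recovery.

The closest results for such matrices come from statistics. Carpentier and Verzelen [9] find separation rates for sparsity testing, with tests that require $M\gtrsim K\log N$. Yan, Li and Liu [10] estimate additive functionals of $x$ when $M$ is proportional to $N$. Fan, Shen, Wang and Wu [11] show that $M\ge N^{1-o(1)}$ is necessary and sufficient for learning the law of the i.i.d. entries of a dense vector. Their squared error bound for the $k$th moment, $O_k(M^{-1}(N/M)^{2k^2})$, covers a broad class of matrices. They note that it is not tight, and show that $M\gg N^{2/3}$ suffices for $k=3$ with Gaussian matrices. To our knowledge, the measurement complexity of SOE with Gaussian matrices has not been determined, even at the level of exponents.

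This paper determines it up to constant factors. The contributions are the following.

1. We prove matching bounds, uniformly in $N$, $\bar K$ and the accuracy, both without noise and at any fixed signal-to-noise ratio (Theorem IV.1). For $\bar K=N^\theta$ with $\theta>1/2$ and fixed accuracy, the answer is $N^{\theta-(\theta-1/2)/d}$. The exponent jumps at explicit values of the accuracy.
2. We give an algorithm, Chebyshev Moment Counting (CMC), which attains this exponent in $O(dMN)$ operations. It uses neither $\bar K$ nor $\sigma$.
3. We show that the lower bound is not special to Gaussian matrices. For $\bar K\ge\sqrt N$, it holds in noise for every matrix with a low-order RIP. Without noise it holds, up to a logarithm, for all such matrices that are well conditioned (Theorem IV.2).

The pairing of polynomial approximation with moment-matching priors goes back to [12], [13]. Its Chebyshev form is due to Wu and Yang [14], who estimate the support size of a distribution from samples. Our moment estimates extend known estimates of $\|x\|_2^2$ [15], [16] to higher orders. The main new ingredients are in the lower bound. One is a comparison inequality which adds the contributions of non-orthogonal columns in mean square. The other is a way of making a bounded part of the signal act as Gaussian noise, with no logarithmic loss.

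## II. Notation

The columns of $\Phi$ are $\phi_1,\dots,\phi_N$, and $\Phi_T$ consists of the columns indexed by $T$. For a matrix $A$, $\|A\|$ is its operator norm and $A^\dagger$ its pseudoinverse. The restricted isometry constant of order $\ell$ is $\delta_\ell$. We write $T_d$ for the Chebyshev polynomial of degree $d$, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

We call $\Phi$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$. We call it *sub-Gaussian* if they are i.i.d. and sub-Gaussian, with mean zero and variance one. It is always independent of $w$.

Throughout, $\eta\in(0,1)$ is a fixed margin, $R\ge1+\eta$, $a=1/R$, and
$$\mathcal X=\{x\in\mathbb R^N:\ 1\le\|x\|_0\le\bar K,\ \ a\le|x_i|\le1\text{ whenever }x_i\ne0\}.$$
The noise satisfies $\sigma\le\nu\|x\|_2$ for a fixed $\nu\ge0$, so $\nu=0$ is the noiseless case. For an integer $d\ge1$, define
$$\epsilon_d=\frac1{T_d\big(\frac{R^2+1}{R^2-1}\big)}=\frac2{\lambda^d+\lambda^{-d}},\qquad \lambda=\frac{R+1}{R-1},\qquad \omega=\Big(\frac{\sqrt N}{\bar K}\Big)^{1/d}.\tag{2}$$
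Note that $\epsilon_d\ge\lambda^{-d}$ and $\lambda\le1+2/\eta$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\eta$, $\nu$ and the sub-Gaussian norm. We assume $K_0\le\bar K\le N$ for a sufficiently large constant $K_0$. The symbol $o(1)$ refers to $\bar K\to\infty$, uniformly in $N$ and $d$.

## III. Proposed Algorithm

CMC approximates $K$ by a linear combination of the power sums $p_k=\sum_ix_i^k$. Consider the polynomial
$$f(u)=1-\epsilon_d\,T_d\Big(\frac{1+a^2-2u^2}{1-a^2}\Big)=\sum_{j=1}^dc_ju^{2j}.\tag{3}$$
It satisfies $f(0)=0$, and $|f(u)-1|\le\epsilon_d$ for $a\le|u|\le1$. Hence
$$\Big|\sum_{j=1}^dc_jp_{2j}-K\Big|\le\epsilon_dK\qquad\text{for all }x\in\mathcal X.\tag{4}$$
Each product $\Phi_{mi}y_m$ has mean $x_i$, and different rows are independent. An unbiased estimate of $p_k$ is therefore
$$\hat p_k=\binom Mk^{-1}\sum_{i=1}^N\ \sum_{m_1<\dots<m_k}\ \prod_{l=1}^k\Phi_{m_li}\,y_{m_l}.\tag{5}$$
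Algorithm 1 computes these estimates in one pass over $\Phi$.

> **Algorithm 1: Chebyshev Moment Counting (CMC)**
>
> **Require:** $y$, $\Phi$, the dynamic range $R$ and a degree $d\ge2$.
>
> 1. For every $i$, set $e_{i,0}=1$ and $e_{i,1}=\dots=e_{i,2d}=0$.
> 2. For $m=1,\dots,M$, for every $i$, and for $k=2d,\dots,1$, set $e_{i,k}\leftarrow e_{i,k}+\Phi_{mi}y_m\,e_{i,k-1}$.
> 3. Set $\hat p_k=\binom Mk^{-1}\sum_ie_{i,k}$.
> 4. Return $\hat K=\sum_{j=1}^dc_j\hat p_{2j}$.

If the overall scale of $x$ is unknown, we put $\hat b=|\hat p_4/\hat p_2|^{1/2}$ and replace step 4 by
$$\hat K=\max_{\hat b/2\le b\le2R\hat b}\ \sum_{j=1}^dc_j\,b^{-2j}\hat p_{2j}.\tag{6}$$

## IV. Measurement Complexity Analysis

We begin with an outline. When $M\ll K$, the estimate $\hat p_{2d}$ fluctuates by about $\sqrt N(dK/M)^d$, whereas $p_{2d}$ is at most $K$. This power sum therefore becomes visible near $M=Kd(\sqrt N/K)^{1/d}$. Below that point, we show that no estimator can separate two suitable random signals whose lower moments agree. The sparsity orders of these signals have ratio about $(1+\epsilon_{d-1})/(1-\epsilon_{d-1})$. We prove the upper bounds first and the lower bounds second, and then combine them.

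**Definition IV.1.** An estimator $\hat K(\Phi,y)$ is *$\epsilon$-accurate* if
$$\mathbb P\big(|\hat K-\|x\|_0|\le\epsilon\|x\|_0\big)\ge2/3$$
for every $x\in\mathcal X$ and every $\sigma\le\nu\|x\|_2$. The probability is over $\Phi$ and $w$. We write $M^\star(\epsilon)$ for the least $M$ at which such an estimator exists for Gaussian $\Phi$.

All our lower bounds remain valid when the estimator is given $\sigma$.

**Lemma IV.1.** *Let $\Phi$ be sub-Gaussian, $\|x\|_\infty\le1$, $\|x\|_0=K$ and $1\le k\le M$. Then*
$$\operatorname{Var}(\hat p_k)\le Nt^k+K\sum_{l=1}^{k-1}\binom klt^l,\qquad t=\frac{CkK}M.\tag{7}$$

*Proof.* Let $W_{mi}=\Phi_{mi}y_m$ and $\Gamma_{ij}=\mathbb E[W_{1i}W_{1j}]$. For a unit vector $u$,
$$u^\top\Gamma u\le(\mathbb Ey_1^4)^{1/2}\big(\mathbb E(\Phi u)_1^4\big)^{1/2}\le CK.$$
The entrywise power $(\Gamma_{ij}^l)_{i,j}$ is a principal submatrix of $\Gamma^{\otimes l}$, so its norm is at most $(CK)^l$.

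The estimate $\hat p_k$ is the average of $h_J=\sum_i\prod_{m\in J}W_{mi}$ over all sets $J$ of $k$ rows. Disjoint sets give independent terms. If $|J\cap J'|=l\ge1$, then
$$\operatorname{Cov}(h_J,h_{J'})\le\mathbb E[h_Jh_{J'}]=\sum_{i,j}x_i^{k-l}\,\Gamma_{ij}^l\,x_j^{k-l}.$$
This is at most $K(CK)^l$ for $l<k$, and at most $N(CK)^k$ for $l=k$. The fraction of pairs with $|J\cap J'|=l$ is at most $\binom kl(k/M)^l$. Summing over $l$ proves (7). ∎

In particular, $M\gg N^{1-1/k}$ measurements suffice to estimate the $k$th empirical moment $p_k/N$ of any bounded vector. For SOE, the lemma gives the following guarantee.

**Proposition IV.1.** *There are constants $\omega_0\in(0,1)$ and $C_1$ with the following property. If $\Phi$ is sub-Gaussian, $d\ge2$, $\omega\le\omega_0$ and $M\ge C_1\bar Kd\omega$, then CMC is $(1+\eta)\epsilon_d$-accurate.*

*If $d$ is even and the constants may depend on $R$, then (6) has the same guarantee for every nonzero multiple of a vector in $\mathcal X$.*

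*Proof.* Inequality (4) controls the bias and Lemma IV.1 controls the fluctuation. The details are in Appendix A. ∎

When CMC does not apply, a standard thresholding argument is enough.

**Proposition IV.2.** *For $0<\epsilon\le1$, with $C$ depending also on $R$,*
$$M^\star(\epsilon)\le C\bar K\log\frac{2+\sqrt N/\bar K}{\epsilon}.$$

*Proof.* We count the large correlations $\langle\phi_i,y\rangle$ and subtract the expected number of false alarms. See Appendix B. ∎

We turn to the lower bounds. Changing the law of one coordinate at a time, and adding the resulting distances, would lose the factor $N^{1/(2d)}$. The next lemma avoids this loss. We call the random vector $A\xi$ in it the *mask*.

**Lemma IV.2.** *Fix a matrix $A$ and finitely many vectors $v_i$, and put $\phi_i=Av_i$. Let $\xi$ have i.i.d. entries with a positive density $g$ such that*
$$\kappa(\alpha,\alpha')=\int\frac{g(u-\alpha)\,g(u-\alpha')}{g(u)}\,du$$
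*is finite for all real $\alpha,\alpha'$. Let $\pi_0,\pi_1$ be finitely supported distributions, each with mass at least $1/2$ at zero, and put $\Delta=\pi_1-\pi_0$. For $h=0,1$, let $Q_h$ be the law of $y=\sum_ix_i\phi_i+A\xi$, where the $x_i$ are i.i.d. with law $\pi_h$ and independent of $\xi$. Then*
$$\mathrm{TV}(Q_0,Q_1)^2\le4\sum_{i,j}|B_{ij}|,\qquad B_{ij}=\iint\prod_l\kappa(sv_{il},tv_{jl})\,\Delta(ds)\Delta(dt).\tag{8}$$

*Proof.* Let $G$ be the density of $\xi$, and define
$$U_i(\xi)=\int\frac{G(\xi-sv_i)}{G(\xi)}\,\Delta(ds).$$
Then $\mathbb E[U_iU_j]=B_{ij}$. For $0\le\theta\le1$, let $\mathbb E_\theta$ refer to the prior $\pi_\theta=\pi_0+\theta\Delta$. For any measurable $\varphi$ with values in $[0,1]$, the product rule gives
$$\begin{aligned}\frac d{d\theta}\mathbb E_\theta\varphi(y)&=\sum_i\int\mathbb E_\theta[\varphi(y+s\phi_i)\mid x_i=0]\,\Delta(ds)\\&=\frac1{\pi_\theta(\{0\})}\,\mathbb E_\theta\Big[\varphi(y)\sum_i\mathbf 1\{x_i=0\}\,U_i(\xi)\Big].\end{aligned}$$
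The second equality holds because adding $s\phi_i$ to $y$ is the same as adding $sv_i$ to $\xi$. Since $x$ and $\xi$ are independent, the last sum has second moment
$$\sum_{i,j}\mathbb P_\theta(x_i=x_j=0)\,B_{ij}\le\sum_{i,j}|B_{ij}|.$$
Apply the Cauchy–Schwarz inequality, use $\pi_\theta(\{0\})\ge1/2$, and integrate over $\theta$. ∎

To state the central lower bound, put
$$d_0=\Big\lfloor\frac{\log\bar K}{4\log(1+2/\eta)}\Big\rfloor,\qquad\bar\omega=\min\{1,\omega\}.$$

**Proposition IV.3.** *Let $\Phi$ be sub-Gaussian, $2\le d\le d_0$ and $\epsilon\le(1-\eta)\epsilon_{d-1}$. If an $\epsilon$-accurate estimator exists, then*
$$M\ge c\bar Kd\bar\omega\quad\text{if }\nu>0,\qquad M\ge c\bar K\min\{1,d\bar\omega\}\quad\text{if }\nu=0.$$

*Proof.* We apply Lemma IV.2 to two priors built on the extremal points of $T_{d-1}$. For $\nu>0$ the mask is the noise. For $\nu=0$ it is produced by a small fraction of the nonzero entries of $x$. The full argument is in Appendix C. ∎

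Very sparse signals in noise need one more bound. It uses the classical second moment method, through the reduction to signal detection that is also used in [9].

**Proposition IV.4.** *Let $\nu>0$, $\bar K\le\sqrt N/100$ and $\epsilon\le(1-\eta)\epsilon_1$. Then $M^\star(\epsilon)\ge c\bar K\log(\sqrt N/\bar K)$, where $c$ and $K_0$ depend also on $R$.*

*Proof.* Two flat signals with the same energy and different sparsity orders both produce data that look like pure noise. See Appendix D. ∎

We can now state the main result. Define
$$\psi_d=\begin{cases}d\,(\sqrt N/\bar K)^{1/d},&\bar K\ge\sqrt N,\\ d+\log(\sqrt N/\bar K),&\bar K<\sqrt N,\end{cases}\qquad \mathcal M_d=\begin{cases}\bar K\min\{1,\psi_d\},&\nu=0,\\ \bar K\min\{\log N,\psi_d\},&\nu>0.\end{cases}$$

**Theorem IV.1.** *For all $K_0\le\bar K\le N$ and all $d\ge2$,*
$$M^\star(\epsilon)\le C\mathcal M_d\qquad\text{if }\ \epsilon\ge(1+\eta)\epsilon_d,\tag{9}$$
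$$M^\star(\epsilon)\ge c\mathcal M_d\qquad\text{if }\ 0\le\epsilon\le(1-\eta)\epsilon_{d-1}.\tag{10}$$
*Moreover, $M^\star(0)$ is of order $\bar K$ if $\nu=0$, and of order $\bar K\log N$ if $\nu>0$. The constants $c,C,K_0$ depend only on $\eta$ if $\nu=0$, and only on $\eta,\nu,R$ otherwise.*

*Proof.* We start with exact counting. If $\nu=0$, a Gaussian matrix with $2\bar K$ rows is almost surely injective on $\bar K$-sparse vectors, so $M^\star(0)\le2\bar K$. If $\nu>0$, apply Proposition IV.2 with $\epsilon=1/(3\bar K)$ and round the estimate. This gives $M^\star(0)\le C\bar K\log N$.

For (9), it remains to prove $M^\star(\epsilon)\le C\bar K\psi_d$. If $\omega\le\omega_0$, this is Proposition IV.1. Otherwise,
$$\psi_d\ge\omega_0\big(d+\max\{0,\log(\sqrt N/\bar K)\}\big).$$
For $\nu=0$ the claim then follows from $M^\star(0)\le2\bar K$. For $\nu>0$ it follows from Proposition IV.2 and $\epsilon_d\ge\lambda^{-d}$.

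For (10), apply Proposition IV.3 with degree $\min\{d,d_0\}$. This is allowed because $\epsilon_d$ decreases with $d$. At degree $d_0$, the value of $\bar\omega$ is at least $\bar K^{-1/(2d_0)}\ge c$. Hence, for every $d\ge2$,
$$M^\star(\epsilon)\ge\begin{cases}c\bar K\min\{1,d\bar\omega\},&\nu=0,\\ c\bar K\min\{\log\bar K,d\bar\omega\},&\nu>0.\end{cases}\tag{11}$$
This proves (10) unless $\nu>0$ and $\bar K<\sqrt N$. In that case we also have $M^\star(\epsilon)\ge c\bar K\log(\sqrt N/\bar K)$, by Proposition IV.4 if $\bar K\le\sqrt N/100$ and by (11) otherwise. Averaging this bound with (11) proves (10), because
$$\min\{\log\bar K,d\}+\log(\sqrt N/\bar K)=\min\{\tfrac12\log N,\psi_d\}.$$
Letting $d\to\infty$ in (10) gives the lower bounds on $M^\star(0)$. ∎

**Discussion.** If $\epsilon_d<\epsilon<\epsilon_{d-1}$, both (9) and (10) apply for a small enough $\eta$. The theorem has the following consequences.

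1. *Exact order.* Finding $K$ exactly, which is the goal of MCHTP, takes as many noiseless measurements as recovering $x$, up to a constant factor.
2. *Few nonzero entries.* If $\bar K\le\sqrt N$, the same is true for every fixed accuracy $\epsilon<\epsilon_1$. Here $\epsilon_1$ is the accuracy already provided by the energy $\|x\|_2^2$. In noise, with $\bar K=N^\theta$ and $\theta<1/2$, rough and exact counting both cost $\Theta(\bar K\log N)$.
3. *Many nonzero entries.* If $\bar K=N^\theta$ with $\theta>1/2$, and $\epsilon\in(\epsilon_d,\epsilon_{d-1})$ is fixed, then
$$M^\star(\epsilon)=\Theta\big(N^{\theta-(\theta-1/2)/d}\big),$$
with or without noise. Only Propositions IV.1 and IV.3 are needed here, so this also holds for every sub-Gaussian ensemble, including random sign matrices.
4. *Dynamic range.* At a fixed accuracy, $d$ grows in proportion to $R$, and the noiseless constants do not depend on $R$. For $\theta>1/2$, it follows that $M^\star=o(\bar K)$ when $R$ is a small multiple of $\log N/\log\log N$, and $M^\star=\Theta(\bar K)$ when it is a large multiple. No saving is possible for classes wide enough to contain the linear and geometric profiles discussed in [2].

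Lemma IV.2 does not require random columns. It therefore also limits what a different sensing matrix can achieve.

**Theorem IV.2.** *Let $\bar K\ge\sqrt N$, $d\ge2$, $\epsilon\le(1-\eta)\epsilon_{d-1}$ and $\ell=\lceil N^{1/d}\rceil$. Let $\Phi$ be any deterministic or random $M\times N$ matrix such that $\delta_\ell(\Phi/\sqrt M)\le1$ on an event of probability at least $0.9$. Suppose that an $\epsilon$-accurate estimator exists.*

1. *If $\nu>0$, then $M\ge c\mathcal M_d$.*
2. *If $\nu=0$, and $\Phi\Phi^\top\succeq\beta NI_M$ on the same event for some $\beta\in(0,1]$, then $M\ge c\beta\mathcal M_d/\log\bar K$.*

*Proof.* The RIP bounds the sum of the $2d$th powers of the inner products $\langle v_i,v_j\rangle$, and this controls (8). See Appendix E. ∎

The RIP assumption is mild. For $d\ge3$, a Gaussian matrix satisfies it with far fewer than $\mathcal M_d$ rows. Subsampled Hadamard matrices satisfy the additional condition in part 2 with $\beta=1$.

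## V. Numerical Illustration

For $R=2$, the first jumps are at $\epsilon_1=3/5$, $\epsilon_2=9/41$, $\epsilon_3=27/365$ and $\epsilon_4=81/3281$. The table lists the order of $M^\star(\epsilon)$ without noise. Its entries are evaluated from Theorem IV.1 and are not simulation results.

| Relative error | $d$ | $\bar K=N/100$ | $\bar K=N^{0.8}$ | $\bar K=N^{0.4}$ |
|---|---|---|---|---|
| 25% | 2 | $N^{3/4}$ | $N^{0.65}$ | $N^{0.4}$ |
| 10% | 3 | $N^{5/6}$ | $N^{0.7}$ | $N^{0.4}$ |
| 5% | 4 | $N^{7/8}$ | $N^{0.725}$ | $N^{0.4}$ |
| 0 | – | $N$ | $N^{0.8}$ | $N^{0.4}$ |

## VI. Conclusion

We have determined the order of the number of Gaussian measurements needed for SOE. At a fixed accuracy better than $\epsilon_1$, approximate counting without noise needs $o(\bar K)$ measurements exactly when $\bar K/\sqrt N\to\infty$. The size of the saving is set by a Chebyshev degree, and CMC attains it. In noise, no matrix with a low-order RIP improves on it.

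The leading constants, the behavior at the jumps $\epsilon=\epsilon_d$, and the transition between fixed noise and no noise remain open. Our noiseless bound $2\bar K$ uses exhaustive search, so the cost of efficient counting in the range where that bound applies is not settled here either.

## Appendix A: Proof of Proposition IV.1

Take $C_1\ge2$. Since $\bar K\omega\ge\bar K\omega^d=\sqrt N$, we have $M\ge2d$, so the estimates (5) are defined.

Let $2\le k\le2d$ and $t=CdK/M$. For $2\le l\le2d$ we have $t^l\le t^2+t^{2d}$. Hence (7) gives $\operatorname{Var}(\hat p_k)\le4^d(Kt+Nt^2+Nt^{2d})$. Using $K\le\bar K$,
$$\frac{\operatorname{Var}(\hat p_k)}{K^2}\le C^d\Big[\frac1M+\frac N{M^2}+\frac N{\bar K^2}\Big(\frac{d\bar K}M\Big)^{2d}\Big].$$
The third term in brackets is at most $C_1^{-2d}$. Also $\sqrt N/M\le\omega^{d-1}\le\omega_0^{d/2}$, so each of the first two terms is at most $\omega_0^{d/2}$.

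Given $\gamma\in(0,1)$, we can therefore choose $\omega_0$ and $C_1$, independently of $d$, so that $\mathbb E\sum_{j\le d}|\hat p_{2j}-p_{2j}|\le\gamma^dK/10$. By Markov's inequality, with probability at least $0.9$,
$$\sum_{j=1}^d|\hat p_{2j}-p_{2j}|\le\gamma^dK.\tag{12}$$

The Chebyshev recurrence gives $|T_d(z)|\le(2|z|+1)^d$ for complex $z$. Cauchy's estimate on the circle $|u|=1$, applied to (3), then gives
$$|c_j|\le\epsilon_dD^d,\qquad D=1+\frac8{1-a^2}.$$
The number $D$ is bounded in terms of $\eta$. With $\gamma=\eta/D$, inequalities (4) and (12) yield $|\hat K-K|\le(1+\eta)\epsilon_dK$.

Now consider (6). It is unchanged when $y$ is rescaled, so we may assume $x\in\mathcal X$. Take $\gamma=\eta/(16R^2D)$, so that $\gamma^d\le a^4/3$. We have $p_2\ge p_4\ge a^4K$ and $a^2\le p_4/p_2\le1$. Hence (12) gives $a/2\le\hat b\le2$.

The interval in (6) therefore contains $b=1$ and lies in $[a/4,\infty)$. Uniformly on this interval,
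$$\Big|\sum_jc_jb^{-2j}\hat p_{2j}-\sum_if(x_i/b)\Big|\le\epsilon_d(16R^2D\gamma)^dK\le\eta\epsilon_dK.$$
For even $d$ we have $T_d\ge-1$ on $\mathbb R$, so $\sum_if(x_i/b)\le(1+\epsilon_d)K$ for every $b$. At $b=1$ this sum is at least $(1-\epsilon_d)K$. The claim follows. ∎

## Appendix B: Proof of Proposition IV.2

Let $s^2=\|x\|_2^2+\sigma^2\le(1+\nu^2)K$ and $z_i=\langle\phi_i,y\rangle/M$. Given $y$, the $z_i$ with $x_i=0$ are i.i.d. $\mathcal N(0,\|y\|_2^2/M^2)$. Let $\hat\pi$ be the probability that such a variable exceeds $a/2$ in magnitude. It is a known function of $y$. Define
$$\hat K=\#\{i:|z_i|>a/2\}-N\hat\pi.$$

Given $y$, each $z_i$ with $x_i\ne0$ is Gaussian, with mean $x_i\|y\|_2^2/(Ms^2)$ and variance at most $\|y\|_2^2/M^2$. For $M\ge C$, the event $3/4\le\|y\|_2^2/(Ms^2)\le2$ has probability at least $0.9$. On this event, both $\hat\pi$ and the conditional probability of missing a given nonzero entry are at most $\pi_*=\exp(-a^2M/(64s^2))$.

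The number of false alarms is conditionally binomial with parameters $N-K$ and $\hat\pi$. On the same event, therefore,
$$\mathbb E\big[|\hat K-K|\,\big|\,y\big]\le2K\pi_*+\sqrt{N\pi_*}\le(2K+\sqrt N)\sqrt{\pi_*}.$$
This is at most $\epsilon K/10$ once $M\ge CK\log((2+\sqrt N/K)/\epsilon)$. The last expression increases with $K$, so it suffices to impose the condition at $K=\bar K$. Markov's inequality gives a success probability of at least $0.81$. ∎

## Appendix C: Proof of Proposition IV.3

### Step 1: Two priors with matching moments

Write $\epsilon'=\epsilon_{d-1}$ and $P(t)=T_{d-1}\big((1+a^2-2t)/(1-a^2)\big)$. Let $t_0<\dots<t_{d-1}$ be the extremal points of $P$ in $[a^2,1]$, so that $P(t_j)=(-1)^j$. The Lagrange weights for evaluation at zero are $L_j=\prod_{i\ne j}t_i/(t_i-t_j)$, and $L_j$ has sign $(-1)^j$. Interpolating the monomials and $P$ gives
$$\sum_jL_j=1,\qquad\sum_jL_jt_j^k=0\quad(1\le k\le d-1),\qquad\sum_j|L_j|=P(0)=1/\epsilon'.$$
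Place mass $\epsilon'|L_j|$ at each of the points $\pm\sqrt{t_j}$. Let $\mu_1$ collect the even indices $j$, and $\mu_0$ the odd ones. Then $\mu_1$ has mass $1+\epsilon'$, $\mu_0$ has mass $1-\epsilon'$, and their moments of orders $1,\dots,2d-1$ agree.

Set
$$N_0=\min\{N,\bar K^2\},\quad K_1=\bar K/8,\quad q=\lfloor\eta K_1/2\rfloor,\quad n=N_0-q,\quad\rho=K_1/n.$$
Since $n\ge N_0/2\ge\bar K/2$, we have
$$\rho\le1/4,\qquad\rho^2n\le\bar K^2/N_0=\bar\omega^{-2d},\qquad\rho^2n^2\le\bar K^2.\tag{13}$$
Let $\pi_h$ equal $\rho\mu_h$ away from zero, with its remaining mass at zero. That mass is at least $1/2$. The difference $\Delta=\pi_1-\pi_0$ satisfies
$$\int s^k\Delta(ds)=0\quad(0\le k<2d),\qquad\Big|\int s^k\Delta(ds)\Big|\le2\rho\quad(k\ge2d).\tag{14}$$

### Step 2: Reduction to testing

We generate $x$ independently of $\Phi$. Let $S$ be a uniformly random $q$-subset of $\{1,\dots,N_0\}$, and let $I$ be its complement in that set. Under hypothesis $h$, the entries indexed by $I$ are i.i.d. with law $\pi_h$. Entries beyond $N_0$ are zero.

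The vector $x_S$ and the noise level are specified in Step 4. They have the following properties: $x_S$ is independent of $x_I$, its law and $\sigma$ do not depend on $h$, $x_S\in[a,1]^q$ with probability $1-o(1)$, and $\sigma\le\nu\|x\|_2$.

By Chebyshev's inequality, with probability $1-o(1)$ we have $x\in\mathcal X$ and
$$\begin{aligned}\|x\|_0&\le K_-:=q+K_1(1-\epsilon')+\bar K^{2/3}&&\text{if }h=0,\\ \|x\|_0&\ge K_+:=q+K_1(1+\epsilon')-\bar K^{2/3}&&\text{if }h=1.\end{aligned}$$
The condition $d\le d_0$ gives $\epsilon'\ge\bar K^{-1/4}$. Hence
$$\frac{K_+-K_-}{K_++K_-}\ge\frac{(1-o(1))\,\epsilon'}{1+\eta/2}>(1-\eta)\epsilon'\ge\epsilon.$$
Thus $(1+\epsilon)K_-<(1-\epsilon)K_+$, and an $\epsilon$-accurate estimator identifies $h$ with probability at least $2/3-o(1)$ under each hypothesis. Let $Q_h$ be the conditional law of $y$ given $(\Phi,S)$. The existence of such an estimator implies
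$$\mathbb E\,\mathrm{TV}(Q_0,Q_1)\ge1/4.\tag{15}$$
Steps 1 and 2 hold for any distribution of $\Phi$.

### Step 3: A bounded substitute for Gaussian noise

**Lemma C.1.** *For large $\bar K$, there is a positive density $g$ with $\int_{|u|>1}g\le\bar K^{-2}$ whose kernel $\kappa$ extends to an entire function satisfying*
$$|\kappa(\alpha,\alpha')|\le\exp\big(J\operatorname{Re}(\alpha\alpha')+C|\alpha|^4+C|\alpha'|^4\big)\tag{16}$$
*for all complex $\alpha,\alpha'$ of modulus at most $\bar K^{-1/10}$. Here $C$ is absolute and $0\le J\le C$.*

*Proof.* Let $U$ have density $g_0(u)\propto(1-4u^2)^6$ on $[-1/2,1/2]$. Then $\int(g_0^{(k)})^2/g_0<\infty$ for $k\le3$. Let $g$ be the density of $U+\tau Z$, where $Z$ is an independent standard normal variable and $\tau=1/\log\bar K$. The tail bound follows from $\mathbb P(\tau|Z|>1/2)\le e^{-1/(8\tau^2)}$.

Put $s_k=(-1)^kg^{(k)}/(k!\,g)$. We may differentiate either factor of the convolution. Differentiating the Gaussian factor shows that $g^{(k)}/g$ is the conditional expectation of $(-\tau)^{-k}\mathrm{He}_k(Z)$ given $U+\tau Z$, where $\mathrm{He}_k$ is the Hermite polynomial. For $k\le3$, it is also the conditional expectation of $(g_0^{(k)}/g_0)(U)$. Jensen's inequality gives, in $L^2(g)$,
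$$\|s_k\|\le\tau^{-k}/\sqrt{k!}\quad\text{for all }k,\qquad\|s_k\|\le C\quad\text{for }k\le3.$$

Since $g$ is entire, $g(u-\alpha)/g(u)=\sum_k\alpha^ks_k(u)$, and the series converges in $L^2(g)$. Consequently
$$\kappa(\alpha,\alpha')=\sum_{k,l\ge0}\langle s_k,s_l\rangle\,\alpha^k\alpha'^l,$$
which is entire. The coefficient vanishes if exactly one of $k,l$ is zero. It also vanishes if $k+l$ is odd, because $g$ is even.

Let $r=\max\{|\alpha|,|\alpha'|\}\le\bar K^{-1/10}\le\tau^3$. The nonzero terms with $k+l=4$ have $k,l\le3$, and contribute $O(r^4)$. The terms with $k+l\ge6$ contribute at most
$$\sum_{m\ge6}(m+1)(r/\tau)^m\le Cr^6/\tau^6\le Cr^4.$$
Hence $\kappa=1+J\alpha\alpha'+O(r^4)$ with $J=\|s_1\|^2$. Now use $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. ∎

The standard normal density has $\kappa(\alpha,\alpha')=e^{\alpha\alpha'}$, so it also satisfies (16).

### Step 4: The mask

We choose the mask according to the noise level.

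- If $\nu>0$, take $x_S=\mathbf 1$, $\sigma=\nu\sqrt q$, $A=\sigma I_M$ and $\xi=w$.
- If $\nu=0$, take $x_S=\frac{1+a}2\mathbf 1+\frac{1-a}2\xi$ and $A=\frac{1-a}2\Phi_S$, where $\xi$ has i.i.d. entries with the density of Lemma C.1.

Both choices have the properties required in Step 2. After subtracting a vector determined by $(\Phi,S)$, the observation is $\sum_{i\in I}x_i\phi_i+A\xi$.

Suppose that $M\le c_1\bar Kd\bar\omega$ and, if $\nu=0$, also that $M\le c_1\bar K$. We will contradict (15) for a small constant $c_1$. The constants $C$ below do not depend on $c_1$. An estimator may discard rows, so we may take the largest such $M$. Since $\bar\omega\ge\bar K^{-1/4}$, we then have $\sqrt{\bar K}\le M\le\bar K\log\bar K$.

We use three standard facts about sub-Gaussian matrices [17, Chs. 2–4].

- For fixed $u$, the variable $\langle\phi_i,u\rangle$ has tails at most $2e^{-ct^2/\|u\|_2^2}$ and $L^p$ norm at most $C\sqrt p\,\|u\|_2$.
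- We have $\|\phi_i\|_2^2\le2M$ with probability at least $1-2e^{-cM}$.
- If $M\le cq$, the smallest singular value of $\Phi_S$ is at least $\sqrt q/2$ with probability at least $1-2e^{-cq}$.

Thus, with probability $1-o(1)$, the matrix $A$ has full row rank and $\|A^\dagger\|^2\le C/\bar K$. Condition on $S$ and on such an $A$. The columns $\phi_i$, $i\in I$, keep their original joint law.

Put $v_i=A^\dagger\phi_i$, so that $Av_i=\phi_i$. These vectors have at most $\bar K^4$ entries in total. By a union bound, the event
$$\mathcal E=\big\{\|v_i\|_2^2\le CM/\bar K\ \text{ and }\ \|v_i\|_\infty\le\bar K^{-0.45}\ \text{ for all }i\in I\big\}$$
has probability $1-o(1)$.

### Step 5: Bounding the terms of (8)

For $i,j\in I$, define
$$\zeta_{ij}=\frac{|\langle v_i,v_j\rangle|}d+\|v_i\|_4^2+\|v_j\|_4^2+\bar K^{-2/3},\qquad r=\zeta_{ij}^{-1/2}.$$
On $\mathcal E$, the first term is at most $Cc_1$, and $\|v_i\|_4^2\le\|v_i\|_\infty\|v_i\|_2=o(1)$. Hence $2\le r\le\bar K^{1/3}$ when $c_1$ is small.

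For complex $s,t$ with $|s|,|t|\le r$, all the numbers $sv_{il}$ and $tv_{jl}$ have modulus at most $\bar K^{-1/10}$. Multiplying the bounds (16) over $l$ gives
$$\Big|\prod_l\kappa(sv_{il},tv_{jl})\Big|\le\exp\Big(Jr^2|\langle v_i,v_j\rangle|+Cr^4\big(\|v_i\|_4^4+\|v_j\|_4^4\big)\Big)\le C^d.$$
By Cauchy's estimate, the coefficient of $s^kt^m$ in this product has modulus at most $C^dr^{-k-m}$. By (14), only terms with $k,m\ge2d$ contribute to $B_{ij}$. Summing the two geometric series gives
$$|B_{ij}|\le C^d\rho^2\zeta_{ij}^{2d}\qquad\text{on }\mathcal E.\tag{17}$$

It remains to bound the moments of the terms in $\zeta_{ij}$. On $\mathcal E$, the diagonal inner products are at most $CM/\bar K$. For $i\ne j$, write $\langle v_i,v_j\rangle=\langle\phi_i,(A^\dagger)^\top v_j\rangle$ and condition on $v_j$. Since $\|v_j\|_2^2\le CM/\bar K$ on $\mathcal E$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\langle v_i,v_j\rangle^{2d}\big]\le(CdM/\bar K^2)^d.$$
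If $b_l$ are the rows of $A^\dagger$, then $\sum_l\|b_l\|_2^4\le M\|A^\dagger\|^4$. Minkowski's inequality gives
$$\mathbb E\|v_i\|_4^{4d}\le\Big(\sum_l\|\langle b_l,\phi_i\rangle\|_{L^{4d}}^4\Big)^d\le(Cd^2M/\bar K^2)^d.$$

Combining these bounds with (13) and (17), we obtain
$$\begin{aligned}\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i,j}|B_{ij}|\Big]&\le C^d\Big[\Big(\frac M{\bar Kd\bar\omega}\Big)^{2d}+\bar K^2\Big(\frac{d^2M}{\bar K^2}\Big)^d+\bar K^{2-4d/3}\Big]\\&\le(Cc_1^2)^d+\bar K^2\Big(\frac{Cc_1d^3}{\bar K}\Big)^d+(C\bar K^{-1/3})^d.\end{aligned}$$
The middle term equals $(8Cc_1)^2$ for $d=2$, and is $o(1)$ for $3\le d\le d_0\le\log\bar K$. Choose $c_1$ small and then $K_0$ large, so that the total is at most $1/100$. Lemma IV.2 and Jensen's inequality give $\mathbb E\,\mathrm{TV}(Q_0,Q_1)\le1/5+o(1)$, which contradicts (15). ∎

## Appendix D: Proof of Proposition IV.4

Let $K$ be either $K'=\bar K$ or $K''=\lceil a^2\bar K\rceil$. Give $x$ a uniformly random support of size $K$, with all nonzero entries equal to $a\sqrt{\bar K/K}\in[a,1]$. In both cases $\|x\|_2^2=a^2\bar K$. Take $\sigma=\nu\|x\|_2$ and $s^2=\|x\|_2^2+\sigma^2$.

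The ratio $(K'-K'')/(K'+K'')$ tends to $\epsilon_1$ as $\bar K$ grows. An $\epsilon$-accurate estimator therefore forces $\mathrm{TV}(P_{K'},P_{K''})\ge1/3$, where $P_K$ is the law of $(\Phi,y)$.

Let $Q$ be the law under which $y\sim\mathcal N(0,s^2I_M)$ is independent of $\Phi$. For one row and fixed $x$, Mehler's formula gives the likelihood ratio with respect to $Q$ as
$$\sum_{k\ge0}\Big(\frac{\|x\|_2}s\Big)^kh_k(y_1/s)\,h_k\big((\Phi x)_1/\|x\|_2\big),$$
where $h_k$ are the orthonormal Hermite polynomials. The inner product in $L^2(Q)$ of the ratios for $x$ and $x'$ is thus $(1-\langle x,x'\rangle/s^2)^{-1}$.

Let $H$ be the size of the intersection of two independent supports, and put $z=(1+\nu^{-2})^{M/K}$. Then
$$1+\chi^2(P_K\|Q)=\mathbb E\Big(1-\frac{H}{K(1+\nu^2)}\Big)^{-M}\le\mathbb Ez^H\le\exp(K^2z/N).$$
The first inequality uses the convexity of $u\mapsto-\log(1-u)$. The second uses the fact that the moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [18, Thm. 4].

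Suppose that $M\le a^2\bar K\log(\sqrt N/\bar K)/\log(1+\nu^{-2})$. Then $z\le\sqrt N/\bar K$, so $\chi^2(P_K\|Q)\le e^{1/100}-1$ for both values of $K$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the triangle inequality gives $\mathrm{TV}(P_{K'},P_{K''})<0.11$, a contradiction. ∎

## Appendix E: Proof of Theorem IV.2

We first reduce to $d\le d_0$. Since $N\le\bar K^2$, the number $N^{1/d_0}$ is bounded by a constant. Also $\mathcal M_{d_0}\ge c\mathcal M_d$ for $d>d_0$. On the event in the theorem, every column satisfies $\|\phi_i\|_2^2\le2M$, so $\|\Phi_T\|^2\le2M|T|$ for all $T$. After replacing $d$ by $\min\{d,d_0\}$, we may therefore assume that $d\le d_0$ and that, on this event,
$$\|\Phi_T\|^2\le CM\qquad\text{whenever }|T|\le\ell=\lceil N^{1/d}\rceil.\tag{18}$$

Suppose that the claimed bound fails with a small constant $c_1$ in place of $c$. We use Steps 1 and 2 of Appendix C, where now $N_0=N$ and $\bar\omega=\omega$. In both parts, $\xi$ is standard normal.

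In part 1, take $x_S=\mathbf 1$, $\sigma=\nu\sqrt q$ and $A=\sigma I_M$. Then $\|A^\dagger\|^2\le C/\bar K$.

In part 2, take
$$x_S=\frac{1+a}2\mathbf 1+\frac{1-a}{4\sqrt{\log\bar K}}\,\xi,\qquad A=\frac{1-a}{4\sqrt{\log\bar K}}\,\Phi_S.$$
Then $x_S\in[a,1]^q$ with probability at least $1-1/\bar K$.

We use the matrix Chernoff inequality [19, Thm. 2.2] in the following form. Sample $q$ matrices without replacement from a family of positive semidefinite $M\times M$ matrices of norm at most $L$, whose average is at least $\beta I_M$. Their sum is then at least $(\beta q/2)I_M$, except with probability at most $Me^{-\beta q/(8L)}$.

Apply this to the matrices $\phi_i\phi_i^\top$, with $L=2M$. Since $M\le c_1\beta\bar K/\log\bar K$, the failure probability is $o(1)$. Outside the failure event, $A$ has full row rank and $\|A^\dagger\|^2\le C\log\bar K/(\beta\bar K)$.

In both parts, therefore, with probability at least $0.9-o(1)$, inequality (18) holds and
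$$\Lambda:=CM\|A^\dagger\|^2\le C'c_1d\omega\le d,$$
where $C$ is the constant in (18) and $C'$ does not depend on $c_1$.

Put $v_i=A^\dagger\phi_i$ and $g_{ij}=\langle v_i,v_j\rangle$. By (18), $\sum_{j\in T}g_{ij}^2\le\Lambda^2$ whenever $|T|\le\ell$. For fixed $i$, the $m$th largest value of $g_{ij}^2$ is thus at most $\Lambda^2/\min\{m,\ell\}$. Consequently
$$\sum_jg_{ij}^{2d}\le\Lambda^{2d}\Big(\sum_{m\ge1}m^{-2}+N\ell^{-d}\Big)\le3\Lambda^{2d}.$$

For a standard normal mask, the product in (8) equals $e^{stg_{ij}}$. By (14),
$$|B_{ij}|\le4\rho^2\sum_{k\ge2d}\frac{|g_{ij}|^k}{k!}\le4\rho^2e^\Lambda\frac{g_{ij}^{2d}}{(2d)!}.$$
Using (13) and $(2d)!\ge(2d/e)^{2d}$, we obtain
$$\sum_{i,j}|B_{ij}|\le12\,\omega^{-2d}e^d\Big(\frac{e\Lambda}{2d}\Big)^{2d}\le(Cc_1^2)^d.$$
For small $c_1$, Lemma IV.2 gives $\mathrm{TV}(Q_0,Q_1)\le0.1$ on an event of probability at least $0.9-o(1)$. Hence $\mathbb E\,\mathrm{TV}(Q_0,Q_1)\le0.2+o(1)$, which contradicts (15). ∎
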